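# A Load-Independent PI Passivity-based Controller for Lossy Power Converters: Global Voltage Regulation with Passive Loads and Limits on the Integral Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider averaged, lossy, single-output power converters of arbitrary order, with a bounded duty ratio and with only the output voltage measured. We prove that a saturated integrator, with gain below an explicit bound that depends only on the converter, turns it into a passive voltage source. The voltage is then globally regulated for every unknown passive load or network, nonlinear and dynamic ones included, whose current is strictly inside the assignable range. When the converter parameters are known, we also construct a passive output that does not depend on the load, and show that an observer-based PI around it preserves global regulation for all positive gains. For the buck, boost and buck–boost converters we find the exact limit on the integral gain. At efficient operating points with positive current, no smooth controller that tolerates all passive loads can exceed it. For converters of higher order whose zeros are all in the right half-plane, we find the corresponding limit as the losses tend to zero, and approach it with a global design. When the output is not switched, these impossibility results concern controllers without direct voltage feedthrough.

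## 1 Introduction

The controller of a power converter is tuned before its load is known. The load may be nonlinear, may have dynamics of its own, and may contain other converters. One would like to tune once, use only the voltage sensor, and still be sure of exact regulation from every initial condition.

PI passivity-based control (PI-PBC) gives part of this guarantee. Building on Sanders and Verghese [3], Hernandez-Gomez et al. [2] proved global stability for all positive PI gains. Bobtsov, Ortega, Nikolaev and He [1] then replaced the state measurement by an observer. In both designs the passive output is computed from the desired equilibrium, which depends on the load. Adaptive versions estimate the parameters of a load model fixed in advance [2]. Without adaptation, an error in the load may cause a large steady-state deviation [4]. Load variation is the first problem left for future work in [1].

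In this paper we remove the load from the design. The results hold for averaged single-output converters that satisfy a strict dissipation condition (Assumption 1).

**P1** A saturated integrator of the voltage error, with gain below an explicit bound, achieves global regulation for *every passive load* whose current is strictly inside the assignable range. The same gain works in any passive network of such converters. No observer is needed, and the steady-state characteristic need not be monotone.

**P2** If the converter parameters are known, there is a passive output that is *independent of the load*. An inner PI around it, implemented from the voltage measurement, preserves P1 for *all positive gains*, on any prescribed compact part of the current range. No excitation is required.

**P3** The outer integral gain cannot be arbitrary, and we determine its limit in two cases.

- For the buck, boost and buck–boost converters it is $rw/(LV_s)$, with the constants of Subsection 5.2. Below it the classical integrator is globally stable. Above it, at efficient operating points with positive current, every smooth controller is destabilized by some linear passive load.
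- For converters of any order whose zeros are all in the right half-plane, we identify the limit as the losses vanish (Assumption 2). This covers the Ćuk converter of [1] at positive load current.

For converters with an unswitched output, such as the buck and the Ćuk, the impossibility statements exclude direct feedthrough from the voltage to the duty ratio.

Passivity with respect to unknown equilibria [5, 6] is the usual route to plug-and-play control. It is well developed for buck-type units, whose models are linear [7]. For the boost converter, [10] uses knowledge of the load. The controllers in [8, 9] avoid this, but use derivatives of measured signals, and the boost design of [8] relies on a lossless inductor, for which the equilibrium duty ratio does not depend on the load. The voltage PI of the boost converter is analyzed locally, for a resistive load, in [11]. The instability found there at the efficient equilibrium concerns an integrator of the opposite sign to ours. Small-signal passivity limits of particular PI structures appear in [14]. Low-gain integral control [12, 13] assumes a monotone steady-state map, and its gain bound depends on the whole plant, including the load. We know of no earlier global, load-independent result for lossy converters of general topology.

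We use two known tools.

**T1** The derivative of the integrator state is eliminated from the dynamics by a change of variables, as in Goh's transformation [15]. The new step is to use the resulting variable to select an operating point, about which the shifted energy of [2, 3] is measured.

**T2** Stability with all passive loads forces positive realness [16], which we combine with interpolation at right half-plane zeros. A related limit is known for the stiffness that a series elastic actuator can render passively [17].

Section 2 states the problem. Section 3 constructs the passive output and Section 4 proves global regulation. Section 5 contains the limits, Section 6 treats two examples, and Section 7 concludes.

**Notation.** $|\cdot|$ is the Euclidean norm. A prime denotes the derivative of a function of one variable. For a function $F$ that is affine in $u$, $F_1$ is its slope. $\mathrm{sat}_{\mathcal U}$ is the projection onto the interval $\mathcal U$.

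## 2 The Converter Model and the Regulation Problem Formulation

### 2.1 The converter

The averaged port-Hamiltonian model of [1, 2] is

$$\dot x=\Big(J_0+\sum_i J_iu_i-R\Big)Qx+\Big(G_0+\sum_i G_iu_i\Big)E,$$

with $J_i$ skew-symmetric, $R\ge0$ and $Q>0$ diagonal. One capacitor carries the regulated voltage $v$, and we assume that $R$ does not couple $v$ to the other variables. We count this capacitor, and everything connected to it, as part of the load. Fix the reference $v^\star$ and put $\varepsilon:=v^\star-v$. In the coordinates $Q^{1/2}x$ the remaining states, again called $x\in\mathbb R^n$, satisfy

$$\dot x=A(u)x+a(u)+b(u)\varepsilon,\qquad j=b(u)^\top x+d(u). \tag{1}$$

Here $j$ is the current delivered to the load, and $A,a,b,d$ are affine in $u$.

We take $u$ scalar, in a compact interval $\mathcal U$. With several switches, we restrict the duty ratios to a segment. Choosing it to join a minimizer and a maximizer of the steady-state current loses no assignable current.

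**Assumption 1.** There is $\rho>0$ such that $x^\top A(u)x\le-\rho|x|^2$ for all $x$ and all $u\in\mathcal U$. Moreover, $b(u)\neq0$ on $\mathcal U$, and the equilibrium $x^\star(u):=-A(u)^{-1}a(u)$ is not constant.

The inequality follows from the standing hypothesis $R>0$ of [1]. Section 6 shows how a change of coordinates recovers it when the capacitors do not leak. Define

$$h(u):=b(u)^\top x^\star(u)+d(u),\qquad g(u):=A_1x^\star(u)+a_1,\qquad D(u):=b_1^\top x^\star(u)+d_1 .$$

The currents that can be delivered in equilibrium at $v=v^\star$ form the *assignable range* $h(\mathcal U)$. We will use the identities

$$A(\tilde u)x^\star(u)+a(\tilde u)=(\tilde u-u)g(u),\qquad (x^\star)'=-A^{-1}g . \tag{2}$$

The first shows that $g$ never vanishes, since $x^\star$ would otherwise be constant. The second gives $|(x^\star)'|\le|g|/\rho$.

### 2.2 The load

Finitely many converters feed a system

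$$\dot\zeta=F_L(\zeta,j),\qquad v=q_L(\zeta), \tag{3}$$

with $F_L,q_L$ locally Lipschitz. In (3) and (4), $v$ and $j$ collect the terminal variables of all the converters. The load is *passive with nominal current* $\bar j$ if there are a radially unbounded $C^1$ function $V(\zeta)$ and $c_0>0$ such that

$$V\ge c_0|v-v^\star|^2,\qquad \dot V\le(v-v^\star)^\top(j-\bar j). \tag{4}$$

The simplest example is

$$C\dot v=j-i_L(v), \tag{5}$$

with any $C>0$ and any nondecreasing, locally Lipschitz $i_L$. Networks of linear inductors and capacitors, monotone resistors and constant sources also qualify, if they have a capacitor at each terminal and a steady state at $v^\star$ [5]. The load need not dissipate anything.

**Control Objective.** Each converter measures only its own voltage and knows nothing about (3), not even $\bar j$. Ensure $u(t)\in\mathcal U$, bounded signals and $v(t)\to v^\star$, for all initial conditions.

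## 3 A Load-Independent Passive Output

### 3.1 Construction of the output

All our controllers contain the integrator

$$\dot\varphi=\varepsilon. \tag{6}$$

A *design* consists of a unit vector $\ell\in\mathbb R^n$ and smooth functions $\kappa:\mathbb R\to\mathcal U$ and $\sigma:\mathbb R\to\mathbb R$. We require that $\sigma(0)=0$, that $\ell^\top b(\kappa)$ be bounded below by a positive constant, and that $\kappa$ have limits $u_\pm$ at $\pm\infty$. The *range* of the design is the open interval $(h(u_-),h(u_+))$.

An auxiliary variable $\theta$ will select the operating point $\bar x(\theta):=x^\star(\kappa(\theta))$. The nominal duty ratio is

$$U(\varphi,\theta):=\kappa\big(\varphi-\sigma(\varphi-\theta)\big).$$

Until Subsection 5.3 the reader may take $\sigma=0$, so that $U=\kappa(\varphi)$. Define the following functions of $(\varphi,\theta)$:

$$N:=\int_\theta^\varphi b(U(s,\theta))\,ds,\qquad T:=\int_\theta^\varphi\partial_\theta U(s,\theta)\,ds,\qquad \nu:=\ell^\top\big[b(\kappa(\theta))-\bar x'(\theta)-Tb_1\big],$$

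$$I:=\int_\theta^\varphi\Big[h(\kappa(s))-b(U(s,\theta))^\top\bar x(\theta)-d(U(s,\theta))\Big]ds .$$

Put $e:=x-\bar x(\theta)$, and determine $\theta$ from

$$\ell^\top(e-N)=0. \tag{7}$$

The derivative of the left side with respect to $\theta$ is $\nu$. If $\nu$ is bounded below by a positive constant, (7) has a unique smooth solution $\theta(x,\varphi)$, and $|\varphi-\theta|$ is bounded by a multiple of $|e|$. With this $\theta$, define

$$p:=e-\frac{\bar x'(\theta)^\top(N-e)+D(\kappa(\theta))\,T}{\nu}\,\ell,$$

$$f:=A(U)x+a(U)=A(U)e+(U-\kappa(\theta))\,g(\kappa(\theta)),$$

where the last equality is (2). The proposed output is

$$y:=p^\top(A_1x+a_1+b_1\varepsilon)-(b_1^\top x+d_1)\varepsilon . \tag{8}$$

It depends only on $(x,\varphi,\varepsilon)$ and on the converter. We call the design *admissible* if, for some $c>0$, the following hold everywhere:

$$\textbf{C1}\quad \nu\ge c,\qquad\quad \textbf{C2}\quad p^\top f\le-c|e|^2,\qquad\quad \textbf{C3}\quad I\le(\tfrac12-c)|e|^2 .$$

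**Proposition 1.** *Consider an admissible design and any $\bar j$ in its range. There is a radially unbounded function $S(x,\varphi)\ge0$ such that, along (1) and (6), for arbitrary $u(t)\in\mathcal U$ and $\varepsilon(t)$,*

$$\dot S\le-c|e|^2+(u-U)\,y+(j-\bar j)\,\varepsilon . \tag{9}$$

*Proof.* Since $h(u_-)<\bar j<h(u_+)$, any primitive of $h(\kappa(\varphi))-\bar j$ tends to $+\infty$ as $|\varphi|\to\infty$. Let $\mathcal P(\varphi)$ be the primitive whose minimum is zero, and set

$$\mathcal R(x,\varphi,\theta):=\tfrac12|x-\bar x(\theta)|^2+\mathcal P(\varphi)-I(\varphi,\theta),\qquad S:=\mathcal R(x,\varphi,\theta(x,\varphi)).$$

By C3, $S\ge c|e|^2+\mathcal P(\varphi)$. As $\bar x$ is bounded, $S$ is radially unbounded.

The integrand of $I$ vanishes at $s=\theta$. Hence

$$\nabla_x\mathcal R=e,\qquad \partial_\varphi\mathcal R=b(U)^\top\bar x(\theta)+d(U)-\bar j,\qquad \partial_\theta\mathcal R=\bar x'(\theta)^\top(N-e)+D(\kappa(\theta))T .$$

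Differentiating (7) gives $\nabla_x\theta=-\ell/\nu$ and $\partial_\varphi\theta=\ell^\top b(U)/\nu$. Therefore $\nabla_xS=p$. In the combination $p^\top b(U)+\partial_\varphi S$ the terms containing $\partial_\theta\mathcal R$ cancel, leaving

$$p^\top b(U)+\partial_\varphi S=b(U)^\top x+d(U)-\bar j=j-\bar j-(u-U)(b_1^\top x+d_1).$$

Finally, $\dot x=f+b(U)\varepsilon+(u-U)(A_1x+a_1+b_1\varepsilon)$. Substitution gives

$$\dot S=p^\top f+(u-U)y+(j-\bar j)\varepsilon,$$

and C2 completes the proof. $\square$

**Remark 1.** The load current enters $S$ only through $\mathcal P$, which is why it is absent from $y$. If $A_1$ is skew-symmetric and $p=e$, then $y=g^\top e-D\varepsilon$. This is the passive output of [2], taken at the moving operating point $\kappa(\theta)$.

### 3.2 Existence of admissible designs

The segment $b(\mathcal U)$ does not contain the origin. Hence there is a unit vector $\ell$ with $\beta(u):=\ell^\top b(u)>0$ on $\mathcal U$. Define

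$$\gamma:=\max_{\mathcal U}|g|,\qquad \alpha:=\max_{\mathcal U}|A^\top\ell|\ge\rho,\qquad \chi:=\max_{\mathcal U}\frac{|b|}{\beta}\ge1 .$$

**Proposition 2.** *Under Assumption 1, a design with $\sigma=0$ is admissible if $|\kappa'|\le k\,\beta(\kappa)$, where*

$$k<\frac{\rho}{\gamma}\quad\text{if }n=1,\qquad\qquad k<\frac{\rho^2}{3\alpha\gamma\chi}\quad\text{if }n>1. \tag{10}$$

*In particular, there is such a design whose range is the whole interior of $h(\mathcal U)$.*

*Proof.* Here $T=0$ and $U=\kappa(\varphi)$. Put $\lambda:=k\gamma/\rho<1$. By (2), $|\bar x'|\le\lambda\beta(\kappa)$. Thus $\nu\ge(1-\lambda)\beta(\kappa(\theta))$, which gives C1.

By (7), $\ell^\top e=\int_\theta^\varphi\beta(\kappa(s))\,ds$. It follows that $|U-\kappa(\theta)|\le k|e|$, so

$$|f-A(U)e|\le\lambda\rho|e| .$$

It also follows that $|N|\le\chi|\ell^\top e|$. Let $\Pi$ be the orthogonal projection onto $\ell^\perp$. Using (7) again,

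$$|N-e|=|\Pi N-\Pi e|\le\sqrt{\chi^2-1}\,|\ell^\top e|+|\Pi e|\le\chi|e| .$$

Hence $p-e$ is a multiple of $\ell$ of length at most $\lambda\chi|e|/(1-\lambda)$, and

$$p^\top f\le-\Big[\rho(1-\lambda)-\frac{\lambda\chi(\alpha+\lambda\rho)}{1-\lambda}\Big]|e|^2 .$$

If $n=1$, then $N=e$ and $p=e$, so the second term in the bracket is absent. If $n>1$, then (10) gives $\lambda<\rho/(3\alpha\chi)\le1/3$, and so

$$\lambda\chi(\alpha+\lambda\rho)<\tfrac49\rho<\rho(1-\lambda)^2 .$$

This proves C2 in both cases.

The integrand of $I$ equals $b(\kappa(s))^\top(\bar x(s)-\bar x(\theta))$. Its modulus is at most $\chi\lambda|\tau(s)|\tau'(s)$, where $\tau(s):=\int_\theta^s\beta(\kappa)$. Since $\tau(\varphi)=\ell^\top e$, we get $I\le\frac12\chi\lambda|e|^2$. In both cases $\chi\lambda<1$, which proves C3.

For the last claim, let $u_-$ minimize $h$, let $u_+$ maximize it, and let $\kappa$ pass from one to the other slowly enough. $\square$

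**Remark 2.** When $\sigma=0$, the function $\kappa$ may have finitely many corners, as the classical law $\kappa(\varphi)=\mathrm{sat}(K\varphi)$ does. Then $S$ and $\theta$ are locally Lipschitz. At almost every time at which $\theta(t)$ is at a corner, $\theta(t)$ and $\bar x(\theta(t))$ have zero derivative. The computations above therefore hold almost everywhere, with either one-sided derivative.

## 4 Observer-based PI-PBC

We consider two controllers. The first is the *bare integrator*, for designs with $\sigma=0$, with corners allowed:

$$\dot\varphi=v^\star-v,\qquad u=\kappa(\varphi). \tag{11}$$

The second is the *PI-PBC*. It requires a smooth design and a margin $\mu>0$ with $\kappa(\mathbb R)+[-\mu,\mu]\subset\mathcal U$:

$$\begin{aligned}
\dot\varphi&=v^\star-v,\\
\dot{\hat x}&=A(u)\hat x+a(u)+b(u)(v^\star-v),\\
\dot x_c&=\hat y,\\
u&=\mathrm{sat}_{\mathcal U}\Big[\hat U-K_P\hat y-\mu\tanh(K_Ix_c/\mu)\Big].
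\end{aligned}\tag{12}$$

A hat means that $x$ is replaced by $\hat x$. The observer is the emulator discussed in [1], except that it is driven by the measured voltage and so contains no load model. By moving $u_\pm$ slightly inward in Proposition 2, we obtain a margin while keeping any given compact subset of the interior of $h(\mathcal U)$ in the range.

**Proposition 3.** *Let finitely many converters satisfying Assumption 1 feed a passive load (3), (4). Suppose that each has an admissible design whose range contains its nominal current. Let each use either (11), or (12) with arbitrary $K_P,K_I>0$. Then, for all initial conditions, the solution is bounded and*

$$v\to v^\star,\qquad x-\bar x(\varphi)\to0,\qquad u-\kappa(\varphi)\to0 .$$

*The closed loop has a globally asymptotically stable equilibrium if, in addition:*

1. *for each converter, $h(\kappa(\varphi))=\bar j$ has only one solution;*
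2. *$V$ vanishes at exactly one point $\bar\zeta$, and every bounded load trajectory with $v\equiv v^\star$ and constant $j$ has $j=\bar j$ and tends to $\bar\zeta$.*

Condition 2 holds for every load of the form (5).

*Proof.* For a converter that uses (11), put $\hat x=x$ and omit the terms of the inner PI. For the others, define

$$\Psi:=\frac{\mu^2}{K_I}\ln\cosh\frac{K_Ix_c}{\mu},\qquad u_0:=\hat U-\mu\tanh\frac{K_Ix_c}{\mu}.$$

The point $u_0$ is interior to $\mathcal U$, and $u=\mathrm{sat}_{\mathcal U}(u_0-K_P\hat y)$. Therefore

$$(u-\hat U)\hat y+\dot\Psi=(u-u_0)\hat y\le0,$$

with equality only if $\hat y=0$.

The estimate $\hat x$ obeys (1), so Proposition 1 applies to it. Let $W:=V+\sum\big(S(\hat x,\varphi)+\Psi\big)$, summed over the converters. Adding (4) and (9) gives

$$\dot W\le\sum\Big[-c|\hat e|^2+(u-u_0)\hat y+\varepsilon\,b(u)^\top(\hat x-x)\Big]. \tag{13}$$

Let $\tilde x$ collect the errors $\hat x-x$. Each obeys $\frac{d}{dt}(\hat x-x)=A(u)(\hat x-x)$, so $\frac{d}{dt}|\tilde x|\le-\rho_{\min}|\tilde x|$, where $\rho_{\min}$ is the smallest of the constants $\rho$. By (4), the last terms in (13) add up to at most $c_1|\tilde x|\sqrt W$ for some constant $c_1$. Hence

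$$\mathcal V:=2\sqrt W+(c_1/\rho_{\min})|\tilde x|$$

is nonincreasing. (At $W=0$, argue with $\sqrt{W+\delta}$ and let $\delta\downarrow0$.) Since $\mathcal V$ is radially unbounded, all solutions are bounded.

Consider a trajectory in the $\omega$-limit set. On it $\tilde x=0$ and $W$ is constant, so (13) gives $e\equiv0$ and, where there is an inner PI, $y\equiv0$. By (7), $\theta=\varphi$, and so $x=\bar x(\varphi)$ and $U=\kappa(\varphi)$. Moreover, $x_c$ is constant, and hence so is $\Delta:=u-\kappa(\varphi)$. Differentiating $x=\bar x(\varphi)$ and using (2),

$$\big(\bar x'(\varphi)-b(u)\big)\varepsilon=\Delta\,g(\kappa(\varphi)). \tag{14}$$

Suppose $\Delta\ne0$. Since $|g|$ is bounded away from zero, so is $|\varepsilon|$. This is impossible, because $\varepsilon=\dot\varphi$ is continuous and $\varphi$ is bounded. Thus $\Delta=0$ and $x_c=0$. Multiplying (14) by $\ell^\top$ now gives $\nu\varepsilon=0$, so $\varepsilon\equiv0$. This proves the three limits.

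Under conditions 1 and 2, $\mathcal V$ vanishes at exactly one point, which is therefore a stable equilibrium. On a limit trajectory, $v\equiv v^\star$ and $j$ is constant, so that trajectory tends to this equilibrium. The $\omega$-limit set is closed, hence contains the equilibrium, and stability implies convergence to it. $\square$

Propositions 2 and 3 prove P1 and P2.

**Remark 3.** The law (11) contains no model. It works for every converter for which the slope bound and the range condition hold. Its gain does not have to be reduced when the load or the size of the network changes.

**Remark 4.** The proof also bounds transients. Let one converter be at rest, with $\hat x=x$ and current $j_0$, and let the load (5) change to one with nominal current $\bar j$. Suppose that $h\circ\kappa$ is nondecreasing and has slope $1/L_e$ between these currents. Then $W(0)=\frac12L_e(\bar j-j_0)^2$, and (13) gives

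$$|v(t)-v^\star|\le\sqrt{L_e/C}\;|\bar j-j_0|\qquad\forall t\ge0 .$$

This is the bound for an ideal voltage source behind an inductance $L_e$. The next section asks how small $L_e$ can be.

## 5 Limits on the Integral Action

### 5.1 A bound for all controllers

Consider any finite-dimensional $C^1$ controller. It may measure the whole state $x$ as well as $v$. Fix an equilibrium of the controlled converter with $v=v^\star$, and linearize there, with input $\varepsilon$. If $\Gamma(s)$ is the transfer function from $\varepsilon$ to $u$, the one from $\varepsilon$ to $j$ is

$$Y=Y_0+H\Gamma,\qquad Y_0:=b^\top(sI_n-A)^{-1}b,\qquad H:=b^\top(sI_n-A)^{-1}g+D .$$

Note that $H(0)=h'$. Define the *integral gain* $k_o$ and the *output inductance* $L_o$ by

$$k_o:=\lim_{s\to0}s\Gamma(s),\qquad \frac1{L_o}:=\lim_{s\to0}sY(s).$$

When $h'\ne0$, we have $1/L_o=h'k_o$. We say that there is *no feedthrough* if $\Gamma(\infty)=0$, as is the case when the voltage measurement is filtered.

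Both (11) and (12) have $k_o=\kappa'(\varphi)$ and $1/L_o=(h\circ\kappa)'(\varphi)$. To see this for (12), it suffices to check that the Jacobian with $\varphi$ frozen and $\varepsilon=0$ is nonsingular, since $k_o$ is then the slope of the steady-state map from $\varphi$ to $u$. Move a distance $\delta$ along a null vector. Then $\hat x=x$, both $\dot x$ and $y$ are $O(\delta^2)$, and both $p$ and $u-U$ are $O(\delta)$. Thus $p^\top f=p^\top\dot x-(u-U)y=O(\delta^3)$. By C2, the variation of $e$ vanishes, and then so do those of $\theta$, $x$, $u$ and $x_c$.

A *test load* is a parallel connection of a capacitor $C>0$, a conductance $G>0$, possibly a series RL branch, and a current source that fixes the operating point. Test loads satisfy (4). The controller is *safe* at the equilibrium if no test load produces an eigenvalue with positive real part. Safety is necessary for Lyapunov stability with all passive loads.

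We recall Cauer's representation [18]. Every proper positive real rational function $F$ can be written

$$F(s)=\int_{[0,\infty)}\frac{s}{s^2+t}\,dm(t),\qquad \mathrm{Re}\,s>0, \tag{15}$$

with $m\ge0$ and $\int dm/(1+t)<\infty$. The atom of $m$ at zero is $\lim_{s\to0}sF(s)$, and its total mass is $\lim_{s\to+\infty}sF(s)$. The function $Y_0$ is positive real. Let $m_0$ be its measure, which has mass $|b|^2$.

**Proposition 4.** *Let $s_1,\dots,s_z$ be the zeros of $H$ in the open right half-plane, with multiplicity. For a real polynomial $q$, put*

$$\Phi(t):=\frac{q(t)^2}{\prod_k(t+s_k^2)} .$$

*Assume either that $2\deg q<z$, or that $2\deg q=z$, $D=0$ and there is no feedthrough. Then every safe controller satisfies*

$$\frac{\Phi(0)}{L_o}\le\int\Phi\,dm_0 . \tag{16}$$

*Proof.* We first show that $Y$ is positive real, in the spirit of [16]. Let $\mathcal A$ be the state matrix of the linearized controlled converter. Without the RL branch, the closed-loop characteristic polynomial is proportional to

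$$\det(sI-\mathcal A)\,\big(Y(s)+Cs+G\big).$$

Divide by $G$ and let $G\to\infty$. By Hurwitz's theorem, safety implies that $\mathcal A$ has no eigenvalue in the open right half-plane. So $Y$ and $\Gamma$ are analytic there.

Suppose that $\mathrm{Re}\,Y(i\omega)<0$ for some $\omega>0$. Choose the branch inductance $L_b$ small, and then its resistance $r_b$ small. The equation

$$Y(s)+Cs+G+\frac1{r_b+L_bs}=0$$

can then be solved at $s=i\omega$ with $C,G>0$. By continuity it can also be solved at a point slightly to the right, which contradicts safety. Hence $\mathrm{Re}\,Y(i\omega)\ge0$ wherever it is finite.

For $\delta>0$, the function $Z:=1/(Y+\delta+\delta s)$ has no poles on the imaginary axis. By safety it has none to the right of it. It vanishes at infinity and has nonnegative real part on the axis. The minimum principle gives $\mathrm{Re}\,Z\ge0$ in the right half-plane. Letting $\delta\to0$ shows that $Y$ is positive real. Let $m$ be its measure.

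Since $\Gamma$ is analytic at the $s_k$, the difference $Y-Y_0=H\Gamma$ vanishes there, with at least the same multiplicities. By (15), $m$ and $m_0$ give the same integral to each partial fraction of $\Phi$. In the second case $\Phi$ also has a constant term. But then $H\Gamma=O(s^{-2})$, so $m$ and $m_0$ have the same mass. In both cases $\int\Phi\,dm=\int\Phi\,dm_0$.

The zeros are real or come in conjugate pairs, so $\Phi\ge0$ on $[0,\infty)$. Keeping only the atom of $m$ at zero gives (16). $\square$

### 5.2 The exact limit for the basic converters

The three basic converters have the form

$$L\frac{di}{dt}=-ri+E_s(u)-w(u)v,\qquad j=w(u)\,i,$$

with $L,r,E,v^\star>0$ and $w>0$ on $\mathcal U$. In the table, $V_s$ is the voltage blocked by the switch.

| Converter | $E_s$ | $w$ | $V_s$ |
|---|---|---|---|
| buck | $uE$ | $1$ | $E$ |
| boost | $E$ | $1-u$ | $v^\star$ |
| buck–boost | $uE$ | $1-u$ | $E+v^\star$ |

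Define

$$k^\star(u):=\frac{r\,w(u)}{L\,V_s}.$$

We call an operating point *efficient* if $h'>0$. For the boost converter this means $i<E/(2r)$.

**Proposition 5.**

1. *Every design with $\ell=1$, $\sigma=0$ and $|\kappa'|\le\lambda k^\star(\kappa)$ for some $\lambda<1$ is admissible.*
2. *Let $h'>0$ on $[u_-,u_+]\subset\mathcal U$, and consider the classical law $u=\mathrm{sat}_{[u_-,u_+]}(K\varphi)$ with $K>0$. If $K<k^\star(u_+)$, Proposition 3 applies for every passive load with current in the range. If $K>k^\star(u_+)$, some constant-current load in the range makes the equilibrium unstable, whatever the output capacitor.*
3. *At an efficient operating point, every safe controller has $k_o\le k^\star(u)$. For the boost and buck–boost converters we assume here that $i>0$. For the buck converter we assume that there is no feedthrough.*

*Proof.* With $x=\sqrt L\,i$ we have $\rho=r/L$, $b=w/\sqrt L$, $g\equiv\gamma=V_s/\sqrt L$ and $D=w'i$. Thus $k^\star=\rho b/\gamma$. Claim 1 and the first half of claim 2 follow from Proposition 2 and Remark 2.

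Next,

$$Y_0=\frac{b^2}{s+\rho},\qquad H=\frac{b\gamma}{s+\rho}+D,\qquad h'=\frac{b\gamma}{\rho}+D .$$

With a constant-current load and $\Gamma=K/s$, the characteristic polynomial is

$$Cs^3+C\rho s^2+(b^2+KD)s+K\rho h' .$$

By Routh's test it has right half-plane roots when $b^2+KD<Kh'$, that is, when $K>k^\star(u)$. Taking $u$ close to $u_+$ completes claim 2.

For claim 3, use (16) with $q=1$. If $D<0<h'$, then $H$ has the zero $s_1=-\rho h'/D>0$, and

$$h'k_o\le s_1Y_0(s_1)=\frac{\rho h'}{-D}\cdot\frac{-Db}{\gamma}=h'k^\star .$$

If $D=0$, then $z=0$ and $h'k_o\le b^2=h'k^\star$. $\square$

Thus, apart from the case of equality, Routh's test for a current sink decides global stability of the classical integrator for all passive loads and networks. Under the conditions of claim 3, neither a current sensor nor a more elaborate controller permits a larger gain.

### 5.3 The limit for converters of high efficiency

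We now scale the losses by a parameter $\eta$.

**Assumption 2.** The coefficients of (1) depend smoothly on $\eta\in[0,1]$. For $\eta>0$, Assumption 1 holds with $\rho=\rho_0\eta$. For $\eta=0$, $A(u)$ is skew-symmetric, and (1) has an equilibrium $(x^\circ,u^\circ)$ with $\varepsilon=0$ and $u^\circ$ interior to $\mathcal U$. At this equilibrium, $\ker A(u^\circ)$ is spanned by a unit vector $\ell$, and

$$\ell^\top b(u^\circ)>0,\qquad \ell^\top(A_1x^\circ+a_1)\ne0 .$$

At $u^\circ$, the equilibria of the lossless converter form the line $x^\circ+\mathbb R\ell$. Define

$$L_\star:=(\ell^\top b(u^\circ))^{-2}.$$

Along the line, $dx/dj=\sqrt{L_\star}\,\ell$. So $L_\star$ is the second derivative of the stored energy with respect to the load current.

The quantity $\ell^\top(A_1x+a_1)$ is constant along the line, since $A_1$ is skew-symmetric. Hence the Jacobian of $(A(u)x+a(u),\,j)$ with respect to $(x,u)$ is nonsingular there. Indeed, multiplying its first block row by $\ell^\top$ shows that a null vector has no $u$-component. Its $x$-component is then parallel to $\ell$ and orthogonal to $b$, so it is zero.

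By the implicit function theorem, on any compact interval of currents and for small $\eta$, there is a smooth branch of equilibria $x=X(j,\eta)$, $u=\upsilon(j,\eta)$. It satisfies

$$\upsilon=u^\circ+O(\eta),\qquad \partial_j\upsilon=O(\eta),\qquad \partial_jX=\sqrt{L_\star}\,\ell+O(\eta). \tag{17}$$

**Proposition 6.** *Let Assumption 2 hold and let $\mathcal J$ be a compact interval of currents.*

1. *Fix $L_e>L_\star$. For all small $\eta>0$ there is an admissible design whose range contains $\mathcal J$, and for which $h\circ\kappa$ is strictly increasing, with slope $1/L_e$ wherever its value is in $\mathcal J$. The controller (12) therefore achieves global regulation for all passive loads with current in $\mathcal J$ and all $K_P,K_I>0$, with $L_o=L_e$.*
2. *Fix $j\in\mathcal J$. Suppose that, for $\eta=0$ and this current, the polynomial $\det(sI_n-A)H(s)$ has $n$ roots in the open right half-plane. Then every safe controller at the equilibrium $X(j,\eta)$ satisfies*

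   $$1/L_o\le1/L_\star+o(1)\qquad(\eta\to0),$$

   *where the error term does not depend on the controller. If the output is unswitched ($b_1=0$ and $d_1=0$ for all $\eta$) and there are $n-1$ such roots, the same holds for controllers without feedthrough.*

For an unswitched output, (8) does not contain $\varepsilon$, so (12) itself has no feedthrough.

*Proof of 1.* Take a compact interval $\mathcal J'$ containing $\mathcal J$ in its interior. Fix a smooth bijection $\iota$ from $\mathbb R$ onto the interior of $\mathcal J'$, with $0<\iota'\le1/L_e$ and with equality on $\iota^{-1}(\mathcal J)$. Set $\kappa:=\upsilon(\iota(\cdot),\eta)$, so that $h\circ\kappa=\iota$.

By (17), there are constants $c_2,c_3>0$, independent of small $\eta$, such that $|\kappa-u^\circ|\le c_2\eta$ and $|g(\kappa)|\le c_3$. In particular, the margin $\mu$ exists. Moreover, uniformly in all arguments,

$$\kappa'=O(\eta),\qquad \bar x'=\iota'\sqrt{L_\star}\,\ell+O(\eta),\qquad \ell^\top b(\kappa)=L_\star^{-1/2}+O(\eta),\qquad A(\kappa)^\top\ell=O(\eta).$$

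Put $R_0:=8c_2c_3\sqrt{L_\star}/\rho_0$. Fix a smooth, compactly supported $\sigma$, independent of $\eta$, with $\sigma(s)=s$ for $|s|\le R_0$. Then $U=\kappa(\theta)$ whenever $|\varphi-\theta|\le R_0$. Consequently, for all $\varphi$ and $\theta$,

$$|U-\kappa(\theta)|\le\frac{2c_2\eta}{R_0}|\varphi-\theta| . \tag{18}$$

Since $\partial_\theta U(s,\theta)$ is a value of $\kappa'$ multiplied by $\sigma'(s-\theta)$, we also have $|T|\le O(\eta)\min\{1,|\varphi-\theta|\}$.

*Condition C1.* These estimates give

$$\nu\ge L_\star^{-1/2}\big(1-L_\star/L_e\big)-O(\eta),$$

which is positive for small $\eta$. So $\theta$ is well defined, and (7) yields

$$|\varphi-\theta|\le(\sqrt{L_\star}+O(\eta))|e|\le2\sqrt{L_\star}\,|e| . \tag{19}$$

*Condition C2.* By (18), (19) and the choice of $R_0$,

$$|f-A(U)e|\le\tfrac12\rho_0\eta|e| .$$

Hence $e^\top f\le-\frac12\rho_0\eta|e|^2$ and $\ell^\top f=O(\eta)|e|$. The vector $N-e$ is orthogonal to $\ell$ and has length $O(|e|)$, so $\bar x'^\top(N-e)=O(\eta)|e|$. Also $DT=O(\eta)|e|$. Thus $p-e$ is a multiple of $\ell$ of length $O(\eta)|e|$, and

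$$p^\top f\le-\big(\tfrac12\rho_0\eta-O(\eta^2)\big)|e|^2 .$$

*Condition C3.* The integrand of $I$ equals

$$\iota(s)-\iota(\theta)-\big(U(s,\theta)-\kappa(\theta)\big)D(\kappa(\theta)).$$

By (18) and (19),

$$I\le\tfrac12\big(1/L_e+O(\eta)\big)(\varphi-\theta)^2\le\tfrac12\big(L_\star/L_e+O(\eta)\big)|e|^2 .$$

Since $L_\star<L_e$, the design is admissible for small $\eta$. $\square$

*Proof of 2.* The lossless matrix $A(u^\circ)$ has a simple zero eigenvalue. Its other eigenvalues are $\pm i\omega_k\neq0$, for $k=1,\dots,(n-1)/2$. Take

$$q(t):=\prod_k(t-\omega_k^2),$$

so that $2\deg q=n-1$.

In both cases the polynomial $\det(sI_n-A)H(s)$ has the largest possible degree at $\eta=0$. Its roots therefore depend continuously on $\eta$ and remain in the open right half-plane. For $\eta>0$ the matrix $A$ is Hurwitz, so these roots are zeros of $H$. Proposition 4 applies and gives

$$\frac{\Phi_\eta(0)}{L_o}\le\int\Phi_\eta\,dm_{0,\eta}.$$

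As $\eta\to0$, $\Phi_\eta\to\Phi_0$ uniformly on $[0,\infty)$. The transforms (15) of the measures $m_{0,\eta}$ converge, and so do their masses $|b|^2$. Hence $m_{0,\eta}$ converges weakly to the measure of the lossless $Y_0$.

That measure is supported on $0$ and the points $\omega_k^2$, and its atom at zero is $(\ell^\top b)^2=1/L_\star$. Since $\Phi_0(\omega_k^2)=0$, the right side tends to $\Phi_0(0)/L_\star$. Finally, $\Phi_0(0)>0$. $\square$

Part 2 is a small-signal obstruction, and it applies to controllers that measure the whole state. Part 1 approaches it globally, with one voltage sensor and a saturated duty ratio.

## 6 Application to the Ćuk and Quadratic Converters

Both converters have the form

$$\begin{aligned}
L_1\dot i_1&=E-r_1i_1-(1-u)v_2,\\
C_1\dot v_2&=(1-u)i_1-w_2i_3,\\
L_2\dot i_3&=w_2v_2-r_2i_3-w_3v,\qquad j=w_3i_3 .
\end{aligned}$$

The Ćuk converter has $(w_2,w_3)=(u,1)$. This is the model of [1], with the signs of $i_3$ and of the output voltage reversed. The quadratic boost converter has $(w_2,w_3)=(1,1-u)$. We take $\mathcal U=[0,u_{\max}]$ with $u_{\max}<1$, and $E,v^\star,r_1,r_2>0$.

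### 6.1 The dissipation condition

The capacitor $C_1$ has no leakage, so $R>0$ fails. Put $x=(\sqrt{L_1}\,i_1,\sqrt{C_1}\,v_2,\sqrt{L_2}\,i_3)$ and write $r_k/L_k=\eta\rho_k$. Then

$$A=\begin{bmatrix}-\eta\rho_1&-\Omega_1&0\\ \Omega_1&0&-\Omega_2\\0&\Omega_2&-\eta\rho_2\end{bmatrix},\qquad \Omega_1=\frac{1-u}{\sqrt{L_1C_1}},\qquad \Omega_2=\frac{w_2}{\sqrt{L_2C_1}} .$$

Let $P$ be the identity matrix with $\eta\delta$ added in positions $(1,2)$ and $(2,1)$. Then

$$\eta^{-1}x^\top PAx=-\rho_1x_1^2-\rho_2x_3^2+\delta\big(\Omega_1x_1^2-\Omega_2x_1x_3-\eta\rho_1x_1x_2-\Omega_1x_2^2\big).$$

Since $\Omega_1$ is bounded away from zero, this form is negative definite for small $\delta>0$, uniformly in $u\in\mathcal U$ and $\eta\in(0,1]$.

Because $Pb=b$, the coordinates $P^{1/2}x$ preserve the form (1). In them, the inequality of Assumption 1 holds with $\rho=\rho_0\eta$. The vector $b$ is nonzero. The equilibrium is not constant: for the Ćuk converter this follows from (20) below, and for the quadratic converter the third component of $g$ is $v^\star/\sqrt{L_2}$. Propositions 2 and 3 therefore apply for all positive component values.

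### 6.2 The Ćuk converter

With $M:=u/(1-u)$, the steady-state current is

$$h=\frac{ME-v^\star}{r_1M^2+r_2}. \tag{20}$$

Take the values $E=12$ V and $r_1=r_2=1.7\ \Omega$ of [1], with $v^\star=15$ V and $u_{\max}=0.9$. Then the assignable range contains $[-8.8,\,1.23]$ A. One saturated integrator regulates every passive load whose nominal current is in this interval.

For $\eta=0$ we have $M=v^\star/E$, $i_1=Mj$ and $i_3=j$. The duty ratio enters both inductor equations with the coefficient $v_2>0$, so Assumption 2 holds when $u^\circ<u_{\max}$. We obtain

$$L_\star=L_1(v^\star/E)^2+L_2 .$$

Setting the variations of $j$ and $v$ to zero in the linearized lossless model gives the zero polynomial

$$L_1C_1s^2-L_1\frac{i_1}{v_2}\,s+(1-u^\circ).$$

For $j>0$ both roots are in the open right half-plane. By Proposition 6, $L_\star$ is the optimal output inductance in the limit of small losses, among controllers without feedthrough.

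### 6.3 The quadratic converter

Let $v^\star>E$, put $w:=1-u^\circ=\sqrt{E/v^\star}$, and assume $u^\circ<u_{\max}$. For $\eta=0$ we have $i_1=j/w^2$ and $i_3=j/w$. The duty ratio enters the inductor equations with the positive coefficients $v_2$ and $v^\star$, so Assumption 2 holds, with

$$L_\star=L_1(v^\star/E)^2+L_2\,v^\star/E .$$

For $j>0$ put $Z_0:=v_2/i_3$. The zero polynomial is

$$L_1L_2C_1s^3-L_1C_1Z_0s^2+(2L_1+w^2L_2)s-2w^2Z_0 .$$

Replacing $s$ by $-s$ and applying Routh's test, all three roots are in the open right half-plane exactly when $2L_1>w^2L_2$. In that case $L_\star$ is optimal in the limit of small losses, with feedthrough allowed.

## 7 Conclusions and Future Work

For averaged single-output converters that satisfy Assumption 1, global voltage regulation with passive loads requires neither a load model nor a current sensor. The freedom to choose arbitrary PI gains, which is the main attraction of [1, 2], is retained in the inner loop. The outer integral gain has a limit. Under the conditions of Propositions 5 and 6, we have found it exactly for the basic converters, and asymptotically for efficient converters of any order with right half-plane zeros.

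For $n>1$, the explicit bound (10) is only sufficient. The exact limit for such converters remains open when the losses are not small or when some zeros are in the left half-plane. The inner loop uses the exact converter parameters, although the bare integrator does not. Loads that violate (4), such as a pure constant-power load, are not covered, and neither are discontinuous conduction and converters with several regulated outputs. The results are theoretical and have not been tested experimentally.
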